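# How Much Can Merging Subnetworks Slow Down the Block Gauss–Seidel Method?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much the block Gauss–Seidel method for a positive definite quadratic can lose when its blocks are merged. For one cycle, with or without exact line search, merging consecutive blocks into $q\ge2$ groups divides the guaranteed relative decrease by at most $q-1$, and this factor is best possible. For repeated cycles without line search, the answer depends on the network formed by the blocks. A small semidefinite program assigns an exponent $\beta\in[0,1)$ to every connected, numbered network. For any merger that joins two linked blocks and leaves at least two groups, the worst-case loss of spectral gap with at most $n$ variables has exact order $n^\beta$, with constants depending on the network. We also give a sharp version for a finite accuracy. The exponent is $1-2/p$ for $p$ fully interconnected blocks, and it vanishes exactly when the network is consistently ordered.**

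## I. Introduction

Newton-like methods obtain their search directions from the subproblem

$$\min_{s\in\Re^n} Q(s)=\tfrac12 s^TCs+g^Ts \tag{1}$$

where $C$ is symmetric and positive definite. For a large mesh-interconnected system, Lin and Lin [1] divide the network into $p$ subnetworks and solve (1) approximately by block Gauss–Seidel cycles, each followed by an exact line search. They treat the choice of partition as a compromise between the cost of the block minimizations and the quality of the direction, and they leave the best choice open [1, Remark 2.2]. Such a compromise presumes that larger blocks make more progress per cycle. We ask how far this presumption can fail, and which feature of the network decides it.

If the off-diagonal entries of $C$ are nonpositive, merging consecutive blocks never increases the spectral radius of the iteration [2]. Without a sign condition it can. Examples are known from the Gaussian Gibbs sampler, which has the same iteration matrix [3]. In that setting, Liu, Wong, and Kong [4] showed that merging three blocks into two does not increase the norm of one cycle. For randomized iterations, a fixed partition can be much worse than freshly sampled blocks [5]. We know of no sharp estimate of the loss caused by a general merger.

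A related literature compares the Gauss–Seidel rate with the smallest eigenvalue $\lambda$ of the diagonally scaled matrix. Young [6] gives an exact relation for consistently ordered matrices. For general matrices, Oswald [7] and Sun and Ye [8] study how slow the method can be. Our question requires the opposite estimate, namely how fast the method can be for a given $\lambda$.

We first find the exact worst-case loss for one cycle, including the line search of [1]. We then find the exact order of the loss for repeated cycles without line search, on every connected network. The two answers are quite different. Merging three mutually linked subnetworks into two groups, keeping their order, never worsens the one-cycle guarantee. Yet it can shrink the spectral gap by a factor of order $n^{1/3}$, and by no larger order.

The one-cycle analysis uses a form of the Xu–Zikatanov identity [9]. The use of the numerical range as a spectral set for products of projections comes from Delyon and Delyon [10]; see also [11]. It serves there to prove convergence, whereas we use it to bound the number of cycles from below.

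## II. The Effect of a Merger

### A. The Block Gauss–Seidel Cycle

Partition the variables into $p\ge2$ blocks, numbered in the order of their updates. Let $D$ be the block diagonal part of $C$, and let $M$ be its block lower triangular part, including the diagonal. Thus $M+M^T=C+D$. One cycle multiplies the error by $G=I-M^{-1}C$, and

$$\|u\|_C^2-\|Gu\|_C^2=\|u-Gu\|_D^2 \tag{2}$$

where $\|u\|_C^2=u^*Cu$. Norms without a subscript are Euclidean. We write $\rho$ for the spectral radius of $G$, call $1-\rho$ the *spectral gap*, and let $\lambda\in(0,1]$ be the smallest eigenvalue of $D^{-1}C$.

A *merger* collects the blocks into $q$ groups, which become the new blocks and are updated in a fixed order. It is *consecutive* if each group consists of consecutive blocks and the original order is kept. Primes denote quantities after the merger.

### B. One Cycle

*1) Quality of the Descent Direction:* One cycle from $s=0$ produces $d=-M^{-1}g$. Let $Q^*$ be the minimum in (1). The fractions of the optimal decrease guaranteed without and with line search are

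$$\eta=\min_{g\ne0}\frac{Q(d)}{Q^*},\qquad \hat\eta=\min_{g\ne0}\frac{\min_\alpha Q(\alpha d)}{Q^*}.$$

We have $1-\|G\|_C^2=\eta\le\hat\eta\le1$. Substituting $g=-Md$ gives

$$\frac1\eta=\max_{d\ne0}\frac{d^TM^TC^{-1}Md}{d^TDd},\qquad
\frac1{\hat\eta}=\max_{d\ne0}\frac{(d^TCd)(d^TM^TC^{-1}Md)}{(d^TMd)^2}. \tag{3}$$

*Lemma 2.1:* If $u$ is obtained from a real vector $v$ by setting its first $j$ blocks to zero, then $\hat\eta\|u\|_C^2\le\|v\|_C^2$.

Indeed, the first $j$ blocks of $Mu$ vanish, so

$$(u^TMu)^2=(v^TMu)^2\le\|v\|_C^2\,u^TM^TC^{-1}Mu.$$

For $u\neq0$, the lemma follows by taking $d=u$ in (3).

*2) The Exact Loss:* The following theorem, like the remaining results of this section, is proved in the Appendix.

*Theorem 2.1:* Every consecutive merger into $q\ge2$ groups satisfies

$$\hat\eta'\ \ge\ \eta'\ \ge\ \frac{\hat\eta}{q-1}\ \ge\ \frac{\eta}{q-1}. \tag{4}$$

For each $q$, the supremum of $\eta/\hat\eta'$ over all $p\geq q$, all $C$, and all such mergers is $q-1$. Hence the factor is best possible, whether the line search is used with both partitions, with one, or with neither.

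### C. Repeated Cycles

*1) The Exponent of a Network:* A *network* is a connected graph on the numbered nodes $1,\dots,p$. A partitioned matrix *fits* the network if its $(j,k)$ block is zero whenever $j\ne k$ are not linked. The block sizes are arbitrary. From now on $C$ fits a fixed network, and $c,c_1,c_2$ denote positive constants that depend only on that network. The value of $c$ may change between occurrences. We write $a\asymp b$ if $a/b$ lies between two such constants.

Let $\mathcal K$ be the cone of complex Hermitian positive semidefinite $p\times p$ matrices that fit the network. Let $\mathbf 1$ be the vector of ones, and put

$$\mathcal K_0=\{X\in\mathcal K: X\mathbf 1=0\},\qquad m(X)=\sum_{j\ge k}X_{jk}.$$

Note that $2\operatorname{Re}m(X)=\operatorname{tr}X+\mathbf 1^TX\mathbf 1$. The cone $\mathcal K_0$ is closed under complex conjugation and contains the graph Laplacian $\Lambda$. Define $\theta\in[0,\pi/2)$ and the *exponent* $\beta$ by the semidefinite program

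$$\tan\theta=\max\{\operatorname{Im}m(X):X\in\mathcal K_0,\ \operatorname{tr}X=2\},\qquad \beta=\frac{2\theta}{\pi}. \tag{5}$$

Thus $m(\mathcal K_0)$ is the closed sector $S_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$.

We say that the network has *levels of order $k$* if there are integers $\ell_1,\dots,\ell_p$ such that $1\le\ell_a-\ell_b\le k-1$ for every link with $a>b$. The case $k=2$ is Young's *consistent ordering* [6].

*Lemma 2.2:* a) If the network has levels of order $k$, then $\beta\le1-2/k$. b) If it has $k\ge2$ mutually linked nodes, then $\beta\ge1-2/k$. c) $\beta=0$ if and only if the network is consistently ordered.

*2) Counting Cycles:* For $L\ge1$, let

$$N(L)=\min\{t:\|G^t\|_C\le e^{-L}\}.$$

This is the number of cycles, without line search, that reduces every initial error by the factor $e^{-L}$.

*Lemma 2.3:* For every partition of a matrix of order $n$,

$$\frac{L}{1-\rho}\le N(L)+L\le\frac{9(n+L)}{1-\rho}. \tag{6}$$

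After any merger,

$$1-\rho'\ge\frac{\lambda}{2p^3},\qquad N'(L)\le\frac{3p^3L}{\lambda}. \tag{7}$$

*3) How Fast the Original Cycles Can Be:* By (7), a merger can cause a large loss only if the original method is much faster than $\lambda$ suggests. To limit its speed, put $B=C^{-1/2}MC^{-1/2}$. Since $B+B^T=I+C^{-1/2}DC^{-1/2}$, we have

$$C^{1/2}GC^{-1/2}=I-B^{-1},\qquad \|B\|\ge\frac1{2\lambda}. \tag{8}$$

*Lemma 2.4:* There is a constant $c_1$ such that, for all $X\in\mathcal K$ with $\mathbf 1^TX\mathbf 1=1$, the number $m(X)$ belongs to

$$\Omega=\Big\{\zeta:\operatorname{Re}\zeta\ge\frac12+\frac1{2p},\quad|\arg\zeta|\le\theta+c_1|\zeta|^{-1/2}\Big\}.$$

In particular, $\Omega$ contains the numerical range $W(B)=\{x^*Bx:\|x\|=1\}$.

*Lemma 2.5:* For all $L\ge1$,

$$N(L)+L\ge\frac{cL^{1-\beta}}{\lambda}. \tag{9}$$

*4) Attaining the Limit:* Two facts about matrices lead to the worst cases. The first provides a matrix with small eigenvalues that contains a large rank-one term. The second shows that varying the weight of such a term must create a large eigenvalue. We will divide that term between two links, only one of which is absorbed by the merger.

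*Lemma 2.6:* For every integer $\nu\ge1$, there are a Hermitian positive semidefinite $\nu\times\nu$ matrix $H$ and a real vector $w$ with $\|w\|^2\ge c\nu^\beta$ such that all eigenvalues of

$$T=e^{i\theta}H+e^{-i\theta}\bar H+ww^T \tag{10}$$

equal one.

*Lemma 2.7:* For every square matrix $T_0$ and real vector $w$, there is a $\tau\in[0,1]$ such that $T_0+\tau ww^T$ has spectral radius at least $\|w\|^2/4$.

*5) The Exact Order of the Loss:* Call a merger *proper* if $q\ge2$ and some group contains two linked nodes. It need not be consecutive.

*Theorem 2.2:* Fix a network and any proper merger. For all $n\ge p$ and $L\ge1$,

$$\sup_C\frac{1-\rho}{1-\rho'}\asymp n^\beta,\qquad
\sup_C\frac{N'(L)}{N(L)+L}\asymp\min(n,L)^\beta. \tag{11}$$

The suprema are over real symmetric positive definite matrices of order at most $n$ that fit the network. The upper bounds hold for every merger.

*Corollary 2.1:* a) The loss of spectral gap under a proper merger is bounded independently of $n$ if and only if the original network is consistently ordered. b) For every network with $p\ge3$, we have $\sup_C(1-\rho)/\lambda\asymp n^\beta$ over the same matrices.

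*Remark 2.1:* a) The exponent does not depend on which proper merger is made. Joining a single pair of neighbors already produces the full order of loss. b) The term $L$ in $N(L)+L$ matters only when the original cycles reduce the error, on average, by more than a constant factor each. c) Corollary 2.1b) extends Young's bound $1-\rho\le2\lambda$, in order of magnitude, to all networks.

## III. Examples

### A. Fully Interconnected Subnetworks

The choice $\ell_j=j$ gives levels of order $p$ on any network. By Lemma 2.2, $\beta\le1-2/p$ always holds, with equality when all subnetworks are mutually linked. Three such subnetworks give the exponent $1/3$ mentioned in Section I.

### B. Radial Networks and Lattices

A tree is consistently ordered under every numbering, so its exponent is zero. An unbounded loss therefore requires a loop of subnetworks.

Next, place the subnetworks at the points $(x,y)$ of a rectangular array with at least two rows and two columns, and number them row by row.

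- With horizontal and vertical links, $\ell=x+y$ gives $\beta=0$.
- If we add the links from $(x,y)$ to $(x+1,y+1)$, the same levels have order three. The network contains a triangle, so $\beta=1/3$.
- If we add both diagonals, $\ell=x+2y$ gives levels of order four. There are four mutually linked nodes, so $\beta=1/2$.

*Remark 3.1:* The constants in the upper bounds need not grow with such a mesh. Suppose that the network has levels of order $k$ and that each merged group is linked to at most $b$ others. The proof of Lemma 2.2a) places $W(B)$ in the region $\Omega$ of the complete network on $k$ nodes. The proof of Lemma 2.5 then gives (9) with $\beta$ replaced by $1-2/k$ and a constant depending only on $k$. Coloring the nodes by their levels modulo $k$ gives $D'\preceq kD$, so $p^3$ in (7) can be replaced by $k(b+1)^2$. Hence the upper bounds in (11) hold with exponent $1-2/k$ and constants depending only on $k$ and $b$.

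### C. Rings

Let the nodes occur around a ring as $j_1,\dots,j_p$, where $p\ge3$. Suppose that the node number increases on $f$ of the $p$ steps around it. For $X\in\mathcal K_0$, the equation $X\mathbf 1=0$ forces all entries $X_{j_{k+1}j_k}$ to have the same imaginary part $J$. Therefore

$$m(X)=\tfrac12\operatorname{tr}X+i(2f-p)J.$$

Averaging $X$ over the rotations of the ring preserves its trace and $J$. After scaling, we may thus assume that these entries all equal $-e^{i\phi}$, with $|\phi|\le\pi$, and that the diagonal entries equal $2\cos\phi$. The eigenvalues are $2\cos\phi-2\cos(\phi+2\pi k/p)$, and they are all nonnegative exactly when $|\phi|\le\pi/p$. Consequently,

$$\beta=\frac2\pi\arctan\Big(\frac{|2f-p|}{p}\tan\frac\pi p\Big). \tag{12}$$

Four subnetworks numbered in order around a ring have $\beta=(2/\pi)\arctan(1/2)\approx0.295$. Numbering the same ring $1,3,2,4$ gives $\beta=0$.

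## IV. Conclusion

For one cycle, a consecutive merger into $q\ge2$ groups costs at most the sharp factor $q-1$, with or without line search. For repeated cycles without line search, a proper merger can shrink the spectral gap by a factor of exact order $n^\beta$, where $\beta$ is determined by the network and its numbering.

The worst cases are ill-conditioned general positive definite matrices. We do not claim that they arise from the measurement equations of a power system. The corresponding multicycle question with a line search after every cycle is not settled here.

## Appendix

*Proof of Theorem 2.1:* Only the middle inequality in (4) needs proof. Let $P_a$ be the $C$-orthogonal projection onto the vectors supported in group $a$. Given $v$, let $u_a$ be $v$ with the groups before $a$ set to zero. Block $a$ of $M'^Tv$ equals block $a$ of $Cu_a$. Transposing the matrix whose norm appears in (3) therefore gives the identity (cf. [9])

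$$\frac1{\eta'}=\max_{\|v\|_C=1}\|D'^{-1/2}M'^Tv\|^2=\max_{\|v\|_C=1}\sum_{a=1}^q\|P_au_a\|_C^2 .$$

For $a\ge2$, the vector $u_a$ is also obtained from $v-P_1v$ by setting initial blocks to zero. By Lemma 2.1, the sum is at most

$$\|P_1v\|_C^2+\frac{q-1}{\hat\eta}\|v-P_1v\|_C^2\le\frac{q-1}{\hat\eta}.$$

This proves (4).

For sharpness, let $e_1,\dots,e_{q-1}$ be orthonormal and let $\nu\ge2$. Form a closed polygon that goes from $0$ to $e_1$, follows each quarter circle from $e_{a-1}$ to $e_a$ in $\nu$ equal chords for $2\le a\le q-1$, and returns from $e_{q-1}$ to $0$. Denote its vertices by $y_1=0,y_2,\dots,y_{p+1}=0$, and put $z_j=y_j-y_{j+1}$.

Assign one scalar variable to each side. The $q$ groups are the first side, the $q-2$ arcs, and the last side. Let $C_*$ be the Gram matrix of the $z_j$, so that $C_*\mathbf 1=0$, and set

$$C=C_*+\sqrt\varepsilon\,(I-\mathbf 1\mathbf 1^T/p)+\varepsilon I.$$

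As $\varepsilon\downarrow0$, we have $C\to C_*$ and $p\varepsilon C^{-1}\to\mathbf 1\mathbf 1^T$. Since $\sum_{k\ge j}z_k=y_j$, (3) yields

$$\frac{p\varepsilon}{\eta}\to\sum_{j=1}^p\frac{(z_j^Ty_j)^2}{\|z_j\|^2}=1+(q-2)\nu\sin^2\frac{\pi}{4\nu}. \tag{A1}$$

For $a\geq2$, the sides in group $a$ span a space containing its initial vertex $e_{a-1}$. Choose $d$ to vanish on group 1 and to satisfy $\sum_{j\in\text{group }a}d_jz_j=e_{a-1}$ for $a\ge2$. At $\varepsilon=0$,

$$\mathbf 1^TM'd=d^TCd=d^TM'd=q-1.$$

Using this $d$ in (3) gives $\liminf p\varepsilon/\hat\eta'\ge q-1$. The right side of (A1) tends to one as $\nu\to\infty$, which completes the proof. □

*Proof of Lemma 2.2:* First let $u\in\mathbb C^k$ have zero sum, and let $y_j=u_1+\dots+u_j$. Since $y_0=y_k=0$,

$$m(uu^*)=\sum_{j=1}^k(y_j-y_{j-1})\bar y_j=y^*(I-S)y,$$

where $S$ is the cyclic shift. The matrix $I-S$ is normal, with eigenvalues $1-e^{2\pi ia/k}$. Hence $m(uu^*)\in S_{\pi/2-\pi/k}$. The choice $y_j=e^{2\pi ij/k}-1$ gives a nonzero point on the boundary of this sector. Placing the corresponding $uu^*$ on $k$ mutually linked nodes proves b).

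For a), let $X\in\mathcal K$. The trigonometric polynomial

$$F(\phi)=\sum_{a,b}X_{ab}e^{i(\ell_a-\ell_b)\phi}$$

is nonnegative and has degree at most $k-1$. Its coefficients of nonnegative frequency sum to $m(X)$, and $F(0)=\mathbf 1^TX\mathbf 1$. By the Fejér–Riesz theorem, $F(\phi)=|\sum_{j=1}^ku_je^{ij\phi}|^2$ for some $u$. Thus $m(X)=m(uu^*)$ and $\mathbf 1^TX\mathbf 1=|\sum_j u_j|^2$. If $X\in\mathcal K_0$, then $u$ has zero sum, and a) follows.

For c), consistent ordering gives $\beta=0$ by a). Conversely, suppose $\beta=0$ and take any simple loop. Put $Y_{ba}=i$ and $Y_{ab}=-i$ for each of its steps $a\to b$, with all other entries zero. Then $Y\mathbf 1=0$, so connectedness gives $\Lambda\pm\varepsilon Y\in\mathcal K_0$ for small $\varepsilon$. Hence $\operatorname{Im}m(Y)=0$, which says that the loop has equally many increasing and decreasing steps. Counting these steps as $+1$ and $-1$ along paths from node 1 therefore defines levels of order two. □

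*Proof of Lemma 2.3:* We have $\rho^{N(L)}\le e^{-L}$. If $\rho>0$, this gives $L\le N(L)(1-\rho)/\rho$, which is the first inequality in (6). For $\rho=0$ that inequality is trivial.

Let $Z=G^{\lceil1/(1-\rho)\rceil}$. Then $\|Z\|_C\le1$, and the eigenvalues of $Z$ have modulus at most $1/e$. For $|z|=1/2$,

$$\|(zI-Z)^{-1}\|_C\le\frac{\|zI-Z\|_C^{n-1}}{|\det(zI-Z)|}\le\frac{(3/2)^{n-1}}{(1/2-1/e)^n}\le12^n.$$

Cauchy's formula gives $\|Z^j\|_C\le2^{-j}12^n$. Taking $j=\lceil4n+2L\rceil$ shows that $N(L)\le8(n+L)/(1-\rho)$. This completes (6).

Each block of $D'^{-1/2}M'D'^{-1/2}$ has norm at most one, so this matrix has norm at most $q$. By (3), $\eta'\ge\lambda'/q^2$. The Cauchy–Schwarz inequality gives $D'\preceq pD$, and hence $\eta'\ge\lambda/p^3$. Both bounds in (7) now follow from $\rho'\le\|G'\|_C\le1-\eta'/2$. □

*Proof of Lemma 2.4:* Put $\zeta=m(X)$. Then $2\operatorname{Re}\zeta=1+\operatorname{tr}X\ge1+1/p$, and

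$$\|X\mathbf 1\|^2\le(\operatorname{tr}X)(\mathbf 1^TX\mathbf 1)\le2|\zeta|.$$

Consider the real-linear map $Y\mapsto Y\mathbf 1$ on the Hermitian matrices that fit the network. It has a linear right inverse on its range. Thus some such $Y$ satisfies $Y\mathbf 1=X\mathbf 1$ and $\|Y\|\le c|\zeta|^{1/2}$.

Let $\lambda_2$ be the smallest positive eigenvalue of $\Lambda$. The matrix

$$X_0=X-Y+\|Y\|\Lambda/\lambda_2$$

annihilates $\mathbf 1$ and is positive semidefinite on its orthogonal complement. Hence $X_0\in\mathcal K_0$, and

$$\operatorname{dist}(\zeta,S_\theta)\le|m(X)-m(X_0)|\le c|\zeta|^{1/2}.$$

If $\zeta\notin S_\theta$, this distance equals $|\zeta|\sin(|\arg\zeta|-\theta)$. The required bound on the argument follows.

Finally, every point of $W(B)$ has the form $u^*Mu$ with $u^*Cu=1$. It equals $m(X)$ for $X_{jk}=u_j^*C_{jk}u_k$. This matrix belongs to $\mathcal K$ and satisfies $\mathbf 1^TX\mathbf 1=1$. □

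*Proof of Lemma 2.5:* Suppose first that $\beta=0$. By Lemma 2.2 there are levels of order two, and we use Young's argument. Let $Cv=\lambda Dv$ with $v\ne0$, and put $\mu=1-\lambda$. If $\mu>0$, substitution shows that the vector with blocks $\mu^{\ell_j}v_j$ is an eigenvector of $G$ with eigenvalue $\mu^2$. Thus $1-\rho\le2\lambda$, which also holds when $\mu=0$. Now (9) follows from (6).

Suppose next that $\beta>0$. We use the Crouzeix–Palencia theorem [12]: if $f$ is analytic near $W(B)$, then

$$\|f(B)\|\le(1+\sqrt2)\max_{\zeta\in W(B)}|f(\zeta)|. \tag{A2}$$

We will construct a function $b$ for which $b(B)^t$ is small whenever $G^t$ is, while $\zeta(1-b(\zeta)^t)$ is bounded on $\Omega$.

Put $\gamma=1/\beta-1>0$, so that $(1+\gamma)\theta=\pi/2$. Fix $a>0$ with

$$2a\gamma\sin(\theta/2)>(1+\gamma)c_1,$$

and set $\tilde\zeta=(\sqrt\zeta+a)^2$. All powers are principal. On $\Omega$ we have $\operatorname{Re}\tilde\zeta>0$ and $|\zeta|\le|\tilde\zeta|\le c|\zeta|$.

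Write $r=|\zeta|$ and $\phi=|\arg\zeta|$. For fixed $r$, the quantity $|\arg\tilde\zeta|$ increases with $\phi$. Uniformly in $\phi$ as $r\to\infty$,

$$|\arg\tilde\zeta|=\phi-2ar^{-1/2}\sin(\phi/2)+O(1/r),\qquad|\arg(\zeta-1)|\le\phi+O(1/r).$$

Since $\phi\le\theta+c_1r^{-1/2}$, the choice of $a$ provides a constant $R$ such that

$$|\arg(\zeta-1)|+\gamma|\arg\tilde\zeta|\le\pi/2\qquad(\zeta\in\Omega,\ |\zeta|\ge R). \tag{A3}$$

For $0<\sigma\le\sigma_0$, where $\sigma_0$ is a small constant, define

$$V=(1+\sigma\tilde\zeta)^\gamma,\qquad y=(\zeta-1)V,\qquad b=\frac{y}{1+y}.$$

We have $|\arg V|\le\gamma|\arg\tilde\zeta|$, so (A3) gives $\operatorname{Re}y\ge0$ for $|\zeta|\ge R$. For $|\zeta|\le R$, we have $y=\zeta-1+O(\sigma)$ and $\operatorname{Re}(\zeta-1)\ge-1/2+1/(2p)$. For small $\sigma_0$, it follows that $\operatorname{Re}y\ge-1/2$ throughout $\Omega$. Hence $|b|\le1$ there.

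We can factor $b$ as

$$b=(1-1/\zeta)h,\qquad h=\Big(1-\frac{1-1/V}{\zeta}\Big)^{-1}.$$

The derivative of $(1+z)^{-\gamma}$ has modulus at most $\gamma$ for $\operatorname{Re}z\geq0$, so $|1-1/V|\le\gamma\sigma|\tilde\zeta|$. After decreasing $\sigma_0$, we thus have $|h|\le e^{c_2\sigma}\le2$ on $\Omega$. Also,

$$|1-b|=\frac{|h|}{|\zeta V|}\le2\sigma^{-\gamma}|\zeta|^{-1/\beta}.$$

For every positive integer $t$, we have $|1-b^t|\le\min(2,t|1-b|)$. Using $\min(1,x)\le x^\beta$ and $\gamma\beta=1-\beta$, we obtain

$$|\zeta(1-b^t)|\le2t^\beta\sigma^{\beta-1}\qquad(\zeta\in\Omega). \tag{A4}$$

Choose $t=2(N(L)+\lceil L\rceil)$ and $\sigma=\min(\sigma_0,1/c_2)L/t$. Then $\|G^t\|_C\le e^{-2L}$. By (8), and by (A2) applied to $h^t$,

$$\|b(B)^t\|\le e^{-2L}(1+\sqrt2)e^{L}<0.9.$$

Consequently $\|(I-b(B)^t)^{-1}\|\le10$. Applying (A2) to (A4) gives

$$\frac1{2\lambda}\le\|B\|\le20(1+\sqrt2)\,t^\beta\sigma^{\beta-1}\le c\,tL^{\beta-1}.$$

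Since $t\le4(N(L)+L)$, this proves (9). □

*Proof of Lemma 2.6:* If $\theta=0$, take a unit vector $w$ and $H=(I-ww^T)/2$.

Let $\theta>0$. For a function $f$ on $[-\pi,\pi]$, let $T[f]$ be the $\nu\times\nu$ Toeplitz matrix with entries $(2\pi)^{-1}\int f(x)e^{-i(j-k)x}dx$. It is positive semidefinite when $f\ge0$. We use the damped fractional summation symbol

$$\varphi(x)=(1-re^{ix})^{-\beta},\qquad r=\frac{\nu}{\nu+1}.$$

The matrix $T[\varphi]$ is lower triangular with unit diagonal, and $\varphi$ takes its values in $S_\theta$.

For $|x|\le1/\nu$, the number $1-re^{ix}$ has argument at most $\pi/4$ in absolute value and modulus at most $2/(\nu+1)$. On this interval, therefore, $|\arg\varphi|\le\theta/2$ and $|\varphi|\ge\nu^\beta/2$. Let $\psi$ equal $\psi_0=\frac12\nu^\beta\sin(\theta/2)$ on this interval and zero elsewhere. Then $\varphi-\psi$ still takes its values in $S_\theta$. Its values at $x$ and $-x$ are conjugate, so

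$$\varphi(x)-\psi(x)=e^{i\theta}f(x)+e^{-i\theta}f(-x)$$

for a function $f\ge0$. Hence

$$T[\varphi]=e^{i\theta}T[f]+e^{-i\theta}\overline{T[f]}+T[\psi].$$

The matrix $T[\psi]$ is real and positive semidefinite, and each entry is at least $\psi_0\cos(1)/(\pi\nu)$. Its largest eigenvalue is therefore at least $\psi_0\cos(1)/\pi$. Choose a corresponding real eigenvector $w$ whose squared norm equals that eigenvalue. Then $T[\psi]\succeq ww^T$, and

$$H=T[f]+\frac{T[\psi]-ww^T}{2\cos\theta}$$

satisfies (10) with $T=T[\varphi]$. □

*Proof of Lemma 2.7:* Let $r$ exceed the maximum over $\tau\in[0,1]$ of the spectral radius of $T_0+\tau ww^T$. On $|z|<1/r$, the function $f(z)=zw^T(I-zT_0)^{-1}w$ is analytic, and

$$0\ne\det\big(I-z(T_0+\tau ww^T)\big)=\det(I-zT_0)\,(1-\tau f(z))$$

for every such $\tau$. Thus $f$ omits $[1,\infty)$. It follows that $(1-\sqrt{1-f})/(1+\sqrt{1-f})$ maps this disk into the unit disk. This function vanishes at zero and has derivative $\|w\|^2/4$ there. Schwarz's lemma gives $\|w\|^2/4\le r$. Let $r$ decrease to the maximum. □

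*Proof of Theorem 2.2:* We begin with the upper bounds. Let $C$ have order $n_0\le n$. Taking $L=n_0$ in (6) and (9) gives

$$1-\rho\le c\,n^\beta\lambda. \tag{A5}$$

Together with (7), this proves the first upper bound. From (7) and (9), we get $N'(L)\le cL^\beta(N(L)+L)$. From (7), (A5), and (6), we also get

$$N'(L)\le\frac{c\,n^\beta L}{1-\rho}\le c\,n^\beta(N(L)+L).$$

This proves the second upper bound.

For the lower bounds, fix $\nu\geq1$, take $H,w,T$ from Lemma 2.6, and choose $X\in\mathcal K_0$ with $m(X)=e^{i\theta}$. The merger is proper and the network is connected, so one link lies inside a group and another joins two groups. Let $E_{\rm in}$ and $E_{\rm out}$ be the $p\times p$ Laplacians of these single links.

For a $p\times p$ matrix $Y$, let $m'(Y)$ be the sum of those entries $Y_{jk}$ for which the group of $j$ is not earlier than the group of $k$. Then

$$m(E_{\rm in})=m(E_{\rm out})=m'(E_{\rm out})=1,\qquad m'(E_{\rm in})=0.$$

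Put $T_0=m'(X)H+\overline{m'(X)}\,\bar H$, and choose $\tau$ by Lemma 2.7. For $\delta,\varepsilon>0$, define

$$\begin{aligned}
C_*&=X\otimes H+\bar X\otimes\bar H+\big((1-\tau)E_{\rm in}+\tau E_{\rm out}\big)\otimes ww^T+\delta\Lambda\otimes I,\\
C&=C_*+(\varepsilon/p)I.
\end{aligned}$$

The matrix $C$ is real symmetric positive definite, has order $p\nu$, and fits the network. The matrix $C_*$ is positive semidefinite, and its null space is the range of $U=\mathbf 1\otimes I$.

Let $D_*,M_*,D_*',M_*'$ denote the parts of $C_*$ for the two partitions. No nonzero null vector of $C_*$ is supported on a single group, so $D_*$ and $D_*'$ are positive definite. Direct summation gives

$$\begin{aligned}
F:=U^TM_*U&=T+\delta\,m(\Lambda)I,\\
F':=U^TM_*'U&=T_0+\tau ww^T+\delta\,m'(\Lambda)I.
\end{aligned}\tag{A6}$$

We claim that

$$\lim_{\varepsilon\downarrow0}\frac{1-\rho}{\varepsilon}=\min\{\operatorname{Re}(1/\zeta):\zeta\text{ is an eigenvalue of }F\}, \tag{A7}$$

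and that the same holds with primes. The matrix $F$ is invertible because $F+F^T=U^TD_*U$. Expand

$$M^{-1}C=A_0+\varepsilon A_1+O(\varepsilon^2),\qquad A_0=M_*^{-1}C_*,\quad A_1=p^{-1}M_*^{-1}(I-A_0).$$

If $A_0x=Uy$, multiplication by $U^TM_*$ gives $Fy=0$, so $y=0$. Thus zero is a semisimple eigenvalue of $A_0$. Its eigenprojection is $P=UF^{-1}U^TM_*$.

By first-order perturbation theory [13, Ch. II], the eigenvalues of $M^{-1}C$ that tend to zero are $\varepsilon\mu_j+o(\varepsilon)$, where the $\mu_j$ are the eigenvalues of $PA_1$ on the range of $P$. Since $PA_1U=UF^{-1}$, these are the eigenvalues of $F^{-1}$.

Every eigenvalue $z\ne1$ of $I-A_0$, with eigenvector $u$, satisfies

$$(1-|z|^2)u^*C_*u=|1-z|^2u^*D_*u>0$$

by the algebraic identity (2). The remaining eigenvalues of $G$ therefore stay in a disk of radius less than one as $\varepsilon\downarrow0$. This proves (A7), and the same argument applies to the merged partition.

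By (A6), the limit in (A7) equals $1/(1+\delta m(\Lambda))$. The corresponding limit with primes is positive and at most the reciprocal of the spectral radius of $F'$. As $\delta\downarrow0$, that spectral radius tends to a number at least $\|w\|^2/4$. Taking first $\delta$ and then $\varepsilon$ small, we obtain

$$\frac{1-\rho}{1-\rho'}\ge\frac{\|w\|^2}{5}\ge c\nu^\beta,\qquad\rho'\ge\frac12. \tag{A8}$$

The choice $\nu=\lfloor n/p\rfloor$ proves the first lower bound.

For the second, take $\nu=\min(\lfloor n/p\rfloor,\lceil L\rceil)$. Then $p\nu\le2pL$, and (6) gives

$$N(L)+L\le\frac{9(2p+1)L}{1-\rho},\qquad N'(L)\ge\frac{L}{2(1-\rho')}.$$

Since $\nu\ge\min(n,L)/(2p)$, the result follows from (A8). □

*Proof of Corollary 2.1:* Part a) follows from Theorem 2.2 and Lemma 2.2c). The upper bound in b) is (A5). For the lower bound, merge the two ends of any link. This merger is proper because $p\ge3$, so (11) and the first inequality in (7) give the claim. □
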